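# The approximability of the influence coverage optimization problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Influence Coverage Optimization Problem (ICOP), a decision-maker places Geo-fences in the plane and spends a budget on the influence rates of an $n$-node network. The objective is a rate $\lambda$ that governs how quickly the whole network becomes active. Akhgar and Borrero proved that the ICOP is NP-hard. We determine how well it can be approximated, up to a factor $\log\log n$ in an additive term. Let $\lambda^*$ be the optimal value and $\Gamma$ the largest flow of influence that one fence can send to one node. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that attains $(1-1/e-\varepsilon)\lambda^*-O(\Gamma\log n\log\log n)$. It chooses locations and rates jointly, violates no constraint, and allows arbitrary directed networks, unequal radii, and all three coverage modes. Unless P = NP, the constant $1-1/e$ cannot be improved even when $\lambda^*\ge n^{1-\varepsilon}\Gamma$, and not even the ratio $2^{-n}$ can be guaranteed on all instances with $\lambda^*\ge\frac1{10}\Gamma\ln n$. Both lower bounds hold for static coverage with collinear nodes on bidirected trees.

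**KEYWORDS:** Influence maximization; maximum coverage; approximation algorithms; hardness of approximation; rooted cuts

## 1. Introduction

A location-based marketing campaign reaches customers in two ways. Some see a billboard or enter a *Geo-fence*, a circular region in which their phones receive an offer. Others hear about the product from acquaintances, whom the company can encourage with referral rewards. The two decisions interact: the best sites depend on which referrals are rewarded, and the best rewards depend on who is reached directly.

Akhgar and Borrero (2024) captured this interaction in the Influence Coverage Optimization Problem (ICOP). Their Theorem 1 states that the ICOP is NP-hard for static coverage, and they solve it by exact mixed-integer methods. This leaves open what a polynomial-time algorithm can guarantee.

Some assumption is needed. In a network without arcs, the optimal value $\lambda^*$ is positive only if every customer is covered, so one misplaced fence can reduce the objective to zero. We therefore compare $\lambda^*$ with $\Gamma$, the most influence that a single fence can send to a single node. A large ratio $\lambda^*/\Gamma$ means that every customer is reached, directly or indirectly, from many fences. Our contributions are the following:

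1. We strengthen NP-hardness to two inapproximability results for static coverage with collinear nodes on bidirected trees. Unless P = NP, no constant ratio above $1-1/e$ is possible even when $\lambda^*/\Gamma\ge n^{1-\varepsilon}$, and the ratio $2^{-n}$ is impossible if one only assumes $\lambda^*/\Gamma\ge\frac1{10}\ln n$.
2. We give a deterministic algorithm for the general ICOP that attains $(1-1/e-\varepsilon)\lambda^*-O(\Gamma\log n\log\log n)$ for every fixed $\varepsilon>0$. Thus the first lower bound is exact, and the second is tight up to a factor $O(\log\log n)$. We know of no earlier approximation guarantee for the joint choice of locations and rates.
3. To analyze the algorithm, we prove that a purchase of rates serving several groups of fences together can, under a cut condition, be replaced by separate purchases for the groups at no extra cost.

Section 2 reviews related work, and Section 3 states the problem and the two theorems. Section 4 develops the cost inequalities, and Section 5 presents the algorithm. All proofs are in the Appendix.

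## 2. Literature review

### 2.1. Influence maximization and planar coverage

Kempe *et al.* (2003) used submodularity to approximate seed selection within $1-1/e-\varepsilon$. Borrero *et al.* (2021) studied a Markovian model in which influence rates are continuous decisions, and optimized it by minimum-cut separation. Akhgar and Borrero (2024) added the placement of fences, drawing on the planar covering model of Church (1984). Their hardness result rests on the covering problem of Fowler *et al.* (1981).

Maximum coverage by congruent disks has approximation schemes (Jin *et al.*, 2018). The barrier at $1-1/e$ found here is therefore an effect of the network.

### 2.2. Max-min submodular maximization

When the rates are fixed, the ICOP maximizes the minimum of $n$ monotone submodular functions. Krause *et al.* (2008) showed that such problems are inapproximable in general. Chekuri *et al.* (2010) and Udwani (2018) obtained ratios near $1-1/e$ when there are few functions. The closest algorithmic result is that of Spaeh and Miyauchi (2025, Theorem 4.2). Applied to the ICOP with fixed rates and equal radii, it gives a randomized $(1-1/e-\varepsilon)$-approximation when $\lambda^*\ge4\varepsilon^{-2}\Gamma\log(2n)$.

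These methods need the submodular functions to be given in advance. In the ICOP they depend on the unknown rates, and optimizing the rates destroys submodularity (Section 3.3).

### 2.3. Source location and branchings

Source location problems seek cheap sources that meet flow demands under fixed capacities, and have logarithmic approximation ratios (Sakashita *et al.*, 2008). Takazawa (2018) proved that the minimum cost of packing branchings is $M^\natural$-convex in the root vector. Our Proposition 1 is a fractional counterpart of the resulting supermodularity, and we prove it for completeness.

Edmonds (1973) characterized the existence of disjoint branchings with prescribed roots, and Szegő (2001) extended this to intersecting families. Proposition 2 is a cost inequality of the same kind, in which each group also has access to a common submodular surplus.

## 3. Problem formulation

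This section recalls the model, states the main results, and introduces the linear program used by the algorithm.

### 3.1. Definition of ICOP

Let $G=(N,A)$ be a directed network with $n=|N|$. Each node has a trajectory in a rectangle $R$ of the plane. The trajectory is a point, a segment, or a polygonal path in the *static*, *segment*, and *piece-wise* modes, respectively. The fences $F=\{1,\dots,p\}$ have radii $q_1\ge\dots\ge q_p>0$. Fence $f$, centered at $\alpha_f\in R$, covers the nodes whose trajectories come within distance $q_f$ of $\alpha_f$. Its *coverage vector* $a_f\in\mathbb R_+^N$ has entry $\delta_v\ge0$ at each covered node $v$ and zero elsewhere.

Arc $uv$ has influence rate $g_{uv}+d_{uv}\eta_{uv}$, where $g_{uv},d_{uv}\ge0$. The investment $\eta\ge0$ is feasible if $\sum_{uv\in A}c_{uv}\eta_{uv}\le1$. We assume rational data and $c_{uv}>0$; an arc whose rate can be raised for free can instead be given a large fixed rate.

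For $U\subseteq N$, let $\partial U$ be the set of arcs entering $U$. We write $x(U)$, $g(\partial U)$, and so on for sums of entries. Given a supply vector $x\in\mathbb R^N_+$, define

$$\lambda_v(x,\eta)=\min_{v\in U\subseteq N}\Big\{x(U)+\sum_{uw\in\partial U}(g_{uw}+d_{uw}\eta_{uw})\Big\}.\tag{1}$$

We call the expression in braces the *value* of $U$. By max-flow min-cut, $\lambda_v(x,\eta)$ is the maximum flow to $v$ from a root $\rho_0$ joined to each node $w$ by an arc of capacity $x_w$. The ICOP is

$$\lambda^*=\max_{\alpha,\ \eta\text{ feasible}}\lambda(\alpha,\eta),\qquad \lambda(\alpha,\eta)=\min_{v\in N}\lambda_v\Big(\sum_{f\in F}a_f,\eta\Big).\tag{2}$$

This is the objective of formulation (4) of Akhgar and Borrero (2024), with $U$ the set of inactive nodes. They use it to bound the network activation time.

Let $\mathcal A_f$ be the set of possible coverage vectors of fence $f$. Coverage is determined by the signs of polynomially many polynomials of degree at most two in the two coordinates of the center. All realizable sign patterns, with an algebraic point for each, can be listed in polynomial time (Basu *et al.*, 2006, Chapter 13). Hence so can the sets $\mathcal A_f$, together with corresponding centers.

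The *single-fence rate* is

$$\Gamma=\max\{\lambda_v(a,\eta): v\in N,\ f\in F,\ a\in\mathcal A_f,\ \eta\text{ feasible}\}.$$

It is computed by one linear program for each $v$ and $a$, and is at most the largest sum of $\delta_v$ over the nodes covered by one fence. Intersecting the minimizing sets in (1) for $x$ and for $a$ shows that

$$\lambda_v(x+a,\eta)\le\lambda_v(x,\eta)+\Gamma\qquad(a\in\mathcal A_f,\ \eta\text{ feasible}).\tag{3}$$

In particular, $\lambda^*\le p\Gamma$.

### 3.2. Approximability of ICOP

Call an instance *basic* if coverage is static, the nodes are collinear, all radii equal one, every $\delta_v\in\{0,1\}$, $d=0$, and $G$ is a bidirected tree with positive rates $g$.

**Theorem 1.** *Assume P ≠ NP.*

*(a) For every fixed $\varepsilon\in(0,1/e)$, no polynomial-time algorithm attains $(1-1/e+\varepsilon)\lambda^*$ on all basic instances with $\lambda^*\ge n^{1-\varepsilon}\Gamma$.*

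*(b) No polynomial-time algorithm attains $2^{-n}\lambda^*$ on all basic instances with $\lambda^*\ge\frac1{10}\Gamma\ln n$.*

*Both statements remain true if $n$ is required to exceed a given constant.*

For the algorithm, let $1/\varepsilon\ge20$ be an integer and set

$$K=2\varepsilon^{-2}\lceil\log_2(2n/\varepsilon^2)\rceil,\qquad \Theta=16K\varepsilon^{-2}\lceil\log_2(16K/\varepsilon)\rceil.\tag{4}$$

For fixed $\varepsilon$, we have $\Theta=O(\log n\log\log n)$.

**Theorem 2.** *There is a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, that for every ICOP instance in any of the three coverage modes returns a feasible solution with*

$$\lambda(\alpha,\eta)\ge(1-1/e-10\varepsilon)\lambda^*-\Theta\Gamma.$$

On instances with $\lambda^*\ge\Theta\Gamma/\varepsilon$, this gives the ratio $1-1/e-11\varepsilon$. Unless P = NP, Theorem 1(a) excludes every constant above $1-1/e$ on the same instances. Theorem 1(b) likewise excludes an additive loss of $o(\Gamma\log n)$, whatever positive constant multiplies $\lambda^*$.

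### 3.3. A cost formulation

The flow that a set of fences can deliver under optimized rates is not submodular, even for one receiving node. Consider nodes $1,\dots,5$. Arcs $(2,4)$ and $(4,5)$ have fixed rate one, and arcs $(1,4)$ and $(3,5)$ have $g=0$ and $d=c=1$. With unit supplies at $\{1\}$, $\{1,2\}$, or $\{1,3\}$, the best flow to node 5 is one. With unit supplies at $\{1,2,3\}$, it is two.

We therefore work with the cost of reaching a prescribed objective value. Fix an estimate $\Lambda>0$ of $\lambda^*$. Let $A^+$ consist of

- the arcs $uv\in A$ with $d_{uv}>0$, at unit price $\pi_{uv}=c_{uv}/d_{uv}$;
- an artificial arc $\rho_0v$ for each $v\in N$, at unit price $1/(\varepsilon\Lambda)$.

A *purchase* is a vector $z\in\mathbb R_+^{A^+}$, and $z(\partial U)$ includes the artificial arcs into $U$. For a function $\kappa$ on the non-empty subsets of $N$, let

$$\operatorname{cost}(\kappa)=\min\{\pi^\top z: z\ge0,\ z(\partial U)\ge\kappa(U)\ \ \forall\,\emptyset\ne U\subseteq N\}.\tag{5}$$

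Define $C_t(x)$ as this cost for $\kappa(U)=t-x(U)-g(\partial U)$. It can be computed by a polynomial-size linear program with one flow for each node. It is non-decreasing in $t$ and non-increasing in $x$. It vanishes for $t\le0$, and buying artificial arcs shows that

$$C_t(x)\le n/\varepsilon\qquad(t\le\Lambda).\tag{6}$$

## 4. Cost inequalities

This section shows that adding one fence can always reduce $C_t(x)$ by a controlled amount.

### 4.1. Diminishing savings

**Proposition 1.** *For all $t$ and all $x,a,a'\in\mathbb R^N_+$,*

$$C_t(x+a)+C_t(x+a')\le C_t(x)+C_t(x+a+a').$$

By induction, the saving produced by a group of fences is at most the sum of their individual savings.

### 4.2. Sharing a purchase

A function $s$ on the non-empty subsets of $N$ is *intersecting submodular* if $s(U)+s(W)\ge s(U\cap W)+s(U\cup W)$ whenever $U\cap W\neq\emptyset$. In the next result, $s$ represents the surplus of a current solution, and $b_k$ the supply of a group of fences.

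**Proposition 2.** *Let $s\ge0$ be intersecting submodular, $h\ge0$, and $b_1,\dots,b_K\in\mathbb R_+^N$. Suppose a purchase $w$ satisfies*

$$w(\partial Z)+s(Z)\ge\sum_{k\in I}\big(h-b_k(Z)\big)\tag{7}$$

*for all non-empty $Z\subseteq N$ and $I\subseteq\{1,\dots,K\}$. Then $\sum_{k=1}^K\operatorname{cost}(h-s-b_k)\le\pi^\top w$.*

Giving all of $w$ to every group would cost $K$ times as much. Avoiding this factor is what keeps the algorithm within the budget.

### 4.3. Savings from single fences

Fix an optimal solution with coverage vectors $a_1^*,\dots,a_p^*$ and investment $\eta^*$. Splitting its fences at random into $K$ groups and applying the preceding propositions gives the following bound.

**Proposition 3.** *Suppose $0<\Theta\Gamma\le\Lambda\le\lambda^*$. Let $x\in\mathbb R^N_+$, $0\le t\le7\Lambda/8$, $h=(1-\varepsilon)(\Lambda-t)/K$, and $\gamma=\varepsilon/16$. Then*

$$\sum_{f\in F}\big[C_{t+h}(x)-C_{t+h}(x+a_f^*)\big]\ge K\big[C_{t+h}(x)-C_t(x)\big]-1-\sum_{l=1}^K\gamma^lC_{t+lh}(x).$$

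## 5. Greedy algorithm

The algorithm selects fences one at a time and fixes the rates only at the end. Section 5.1 defines its selection rule, and Section 5.2 gives the procedure.

### 5.1. Overview of the algorithm

Set

$$r=1-\frac{1-\varepsilon}K,\qquad J=\frac{3K}2,\qquad T=(1-4\varepsilon)K,\qquad p'=\lfloor(1-\varepsilon)p\rfloor.$$

Both $J$ and $T$ are integers. Define the levels $t_i=(1-r^i)\Lambda$ for integers $i\le J$, and $t_i=\Lambda$ for $i>J$. The target is $t_T$, which is close to $(1-1/e)\Lambda$. To absorb the last term of Proposition 3, we use the smoothed costs

$$D_i(x)=\sum_{m\ge0}2^{-m-1}C_{t_{i+m}}(x).$$

Each is an explicit rational combination of $C_{t_1}(x),\dots,C_{t_{J+1}}(x)$.

The algorithm makes $p'$ selections and may temporarily use the same fence index several times. Let $\nu_i$ count the selections with index at most $i$. Selecting index $f$ adds to $\nu$ the vector $\chi^f$, whose entries are one for $i\ge f$ and zero otherwise. Let $B_m$ be binomial with $m$ trials and success probability $K/p$; the algorithm uses it only when $p\ge\Theta\ge K$. After $j$ selections, the potential is $\Phi_j(x,\nu)=\Psi_j(x)+\varepsilon^3\Xi_j(\nu)$, where

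$$\Psi_j(x)=\mathbb E\big[D_{T-B_{p'-j}}(x)\big],\qquad \Xi_j(\nu)=\sum_{i=1}^p(1+\varepsilon)^{\nu_i-i}\Big(1+\frac{\varepsilon i}p\Big)^{p'-j}.$$

The first term controls the final cost, and the second discourages overuse of large radii. Both follow the method of pessimistic estimators (Raghavan, 1988).

### 5.2. Selecting fences and rates

**Algorithm 1:** Greedy algorithm for the ICOP.

1. Compute the sets $\mathcal A_f$ and $\Gamma$. If $\Gamma=0$ or $p<\Theta$, return any feasible solution.
2. For each $\Lambda\in\{\Theta\Gamma,(\Theta+1)\Gamma,\dots,p\Gamma\}$, start from $x=0$ and $\nu=0$ and do the following.
   - (a) For $j=1,\dots,p'$, select $f\in F$ and $a\in\mathcal A_f$ minimizing $\Phi_j(x+a,\nu+\chi^f)$. Record $f$ and a center for $a$. Add $a$ to $x$ and $\chi^f$ to $\nu$.
   - (b) Let $z$ attain $C_{t_T}(x)$, and put $\sigma=\max\{1,\pi^\top z\}$. Set $\eta_{uv}=z_{uv}/(\sigma d_{uv})$ if $d_{uv}>0$, and $\eta_{uv}=0$ otherwise.
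   - (c) Sort the selections by non-decreasing index, and put $\omega=8/\varepsilon^2$. For $\omega<j\le p'$, place fence $j-\omega$ at the center of the $j$th selection. Place the unused fences at any listed center.
3. Return the best solution found.

Every solution produced is feasible. The next result shows that, for a valid estimate $\Lambda$, steps 2(b) and 2(c) lose little.

**Proposition 4.** *If $0<\Theta\Gamma\le\Lambda\le\lambda^*$, then step 2(a) ends with $C_{t_T}(x)\le e^{4\varepsilon}$ and $\nu_i\le i+\omega$ for all $i$.*

## 6. Conclusions

We showed that, unless P = NP, $1-1/e$ is the approximation threshold of the ICOP once the optimum is sufficiently large compared with $\Gamma\log n\log\log n$. In this regime, adjustable rates, unequal radii, and moving customers leave the best ratio the same as for static customers on a tree. When the optimum is only known to exceed a small multiple of $\Gamma\log n$, even an exponentially small ratio is out of reach.

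Whether the factor $\log\log n$ can be removed for adjustable rates remains open. The constants in (4) are large, so the algorithm does not replace exact methods for instances with a few fences. Our guarantees concern the objective (2), rather than the expected activation time itself.

## Appendix: Proofs

### A.1. Proof of Theorem 1

We use the following result of Dinur and Steurer (2014, Corollary 1.5): for every fixed $\zeta>0$, it is NP-hard to approximate set cover within $(1-\zeta)\ln M$, where $M$ is the size of the instance. Such an instance has at most $M$ elements and at most $M$ sets. We may assume that the number of elements exceeds any given constant, since otherwise enumeration suffices. We may also assume that the optimal cover size $k$ is known: try every value, with a polynomial time limit, and keep the smallest cover found.

Both parts encode a set system as follows. The $j$th set has the *site* $(3j,0)$, for $j\ge1$. Each element has a *hub* at the origin with $\delta=0$. For each set containing the element, it also has a *leaf* at that set's site with $\delta=1$. A hub and its leaves form a *cluster*, and each leaf is joined to its hub in both directions at rate $\Omega$. Let $d=0$, let all radii equal one, and let $R$ contain all the nodes. A fence covers at most one site, and we say that it *selects* the corresponding set.

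**Part (a).** The argument adapts the iterated reduction of Feige (1998) and Guha and Khuller (1999). Suppose the stated algorithm exists. Let $X$ be the set of elements not yet covered, initially all of them. Encode $Q=(3M^2)^{\lceil1/\varepsilon\rceil}$ disjoint copies of the system restricted to $X$, with $p=Qk$ and $\Omega=Q|X|$. Add a node $o$ at the origin with $\delta_o=0$. Each hub has an arc of rate one to $o$ and an arc of rate $\Omega$ from $o$. The instance is basic.

We claim that $\lambda$ equals the number of elements, over all copies, that lie in selected sets. A set $U$ entered by an arc of rate $\Omega$ has value at least this number. Every other non-empty $U$ consists of $o$ and some whole clusters. Each covered element contributes at least one to its value, through its supply or through its arc to $o$. Equality holds when $U$ consists of $o$ and the uncovered clusters. This proves the claim.

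Thus $\lambda^*=Q|X|$, while $\Gamma\le|X|$. Since $Q\le n\le3M^2Q\le Q^{1+\varepsilon}$, we have $\lambda^*\ge n^{1-\varepsilon}\Gamma$.

Run the algorithm. Suppose it selects $\beta_ik$ sets in copy $i$ and leaves a fraction $\xi_i$ of that copy uncovered. The average of the $\beta_i$ is at most one, and that of the $\xi_i$ is at most $1/e-\varepsilon$. By convexity, the average of $e^{-\beta_i}$ is at least $1/e$. Some copy therefore has $\xi_i\le e^{-\beta_i}-\varepsilon$. For this copy, with $\varepsilon'=\varepsilon/\ln(1/\varepsilon)$,

$$\beta_i\le\ln(1/\varepsilon),\qquad \xi_i\le(1-\varepsilon)e^{-\beta_i}\le e^{-(1+\varepsilon')\beta_i}.$$

Add its selected sets to the cover, update $X$, and repeat. Each round covers a new element. At least one element remains before the last round, so the values $\beta_i$ of the earlier rounds sum to at most $\ln M/(1+\varepsilon')$. The final cover has at most

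$$k\Big(\frac{\ln M}{1+\varepsilon'}+\ln\frac1\varepsilon\Big)$$

sets, which implies P = NP.

**Part (b).** Encode one copy of the system, with $\Omega=\lfloor\frac12\ln M\rfloor\ge2$ and $p=k\Omega$. Join the hubs in a bidirected path whose arcs have rate $2^{-n-1}$. This instance is basic and has $n\le2M^2$. One fence supplies at most one unit to a cluster, so taking $U$ to be a cluster in (1) gives $\Gamma\le2$.

Place $\Omega$ fences at each site of an optimal cover. Every non-empty $U$ either contains a whole cluster, which has supply at least $\Omega$, or is entered by an arc of rate $\Omega$. Hence $\lambda^*\ge\Omega\ge\frac1{10}\Gamma\ln n$ for large $M$.

The stated algorithm would return a solution of value greater than $2^{-n}$. The cluster of an uncovered element has value at most $2^{-n}$, so the selected sets form a cover. Its size is at most $\frac12k\ln M$, which implies P = NP. ∎

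### A.2. Laminar dual solutions

A family is *laminar* if any two of its members are nested or disjoint. For weights $y_U\ge0$ on the non-empty subsets of $N$, the *load* of an arc is $y(uv)=\sum_{U:\,uv\in\partial U}y_U$. The dual of (5) is

$$\max\Big\{\sum_Uy_U\kappa(U): y\ge0,\ y(uv)\le\pi_{uv}\ \ \forall\,uv\in A^+\Big\}.\tag{8}$$

We need a standard uncrossing fact (see Frank, 1979).

**Lemma 1.** *If $-\kappa$ is intersecting submodular, then (8) has an optimal solution with laminar support.*

*Proof.* The artificial arcs make the feasible region compact. Choose an optimal $y$ maximizing $\sum_Uy_U|U|^2$. Suppose two support sets $U,W$ intersect and are not nested. Move a small equal weight from $U$ and $W$ to $U\cap W$ and $U\cup W$. No load increases and the objective does not decrease, but $\sum_Uy_U|U|^2$ increases. This is a contradiction. ∎

The lemma applies to $C_t(x)$, because $U\mapsto g(\partial U)$ is submodular.

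### A.3. Proof of Proposition 1

Let $y^1,y^2$ be laminar optimal duals for $C_t(x+a)$ and $C_t(x+a')$. Put

$$m_i(v)=\sum_{U\ni v}y^i_U,\qquad m_i(u,v)=\sum_{U\supseteq\{u,v\}}y^i_U,\qquad m_i(\rho_0,v)=0.$$

Then $y^i(uv)=m_i(v)-m_i(u,v)$. For $\theta>0$, let $\mathcal P_i(\theta)$ consist of the support sets $U$ of $y^i$ with

$$\sum_{W\supsetneq U}y^i_W<\theta\le\sum_{W\supseteq U}y^i_W.$$

By laminarity, these sets are disjoint. They cover $v$ exactly when $\theta\le m_i(v)$, and one of them contains both $u$ and $v$ exactly when $\theta\le m_i(u,v)$. Each $U$ occurs for an interval of length $y^i_U$.

Fix $\theta$, and list the members of $\mathcal P_1(\theta)$ and $\mathcal P_2(\theta)$ with multiplicity. Repeatedly replace two intersecting, non-nested members by their intersection and union. This terminates because the sum of squared sizes increases. It preserves the number of members and the number containing each node. It does not increase $\sum g(\partial U)$ or decrease the number of members containing any given pair.

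The resulting list is laminar, and each node lies in at most two members. Let $\mathcal P^+(\theta)$ contain one copy of each maximal member, and let $\mathcal P^-(\theta)$ contain the rest. Each is a family of disjoint sets, with these properties:

- $\mathcal P^+(\theta)$ covers $v$ exactly when $\theta\le\max_im_i(v)$. It has a member containing $u$ and $v$ whenever $\theta\le\max_im_i(u,v)$.
- The same holds for $\mathcal P^-(\theta)$ with minima in place of maxima.

Perform the replacements identically on each interval where $\mathcal P_1$ and $\mathcal P_2$ are constant, and let $y^\pm_U$ be the measure of $\{\theta:U\in\mathcal P^\pm(\theta)\}$. Then

$$y^+(uv)\le\max_im_i(v)-\max_im_i(u,v)\le\max_iy^i(uv)\le\pi_{uv}.$$

Similarly, $y^-(uv)\le\min_im_i(v)-\min_im_i(u,v)\le\pi_{uv}$. Both vectors are therefore feasible in (8). With $\kappa(U)=t-x(U)-g(\partial U)$, the replacements give

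$$\sum_U(y^+_U+y^-_U)\kappa(U)\ge\sum_U(y^1_U+y^2_U)\kappa(U).$$

Moreover,

$$\sum_Uy^-_U(a+a')(U)=\sum_v(a_v+a'_v)\min_im_i(v)\le\sum_Uy^1_Ua(U)+\sum_Uy^2_Ua'(U).$$

Subtract the second inequality from the first. Weak duality, with $y^+$ for $C_t(x)$ and $y^-$ for $C_t(x+a+a')$, proves the result. ∎

### A.4. Proof of Proposition 2

By Lemma 1, each $\operatorname{cost}(h-s-b_k)$ has a laminar optimal dual $y^k$. We merge these into a single feasible dual $y$. Start with $y=0$, and repeat the following steps while some $y^k$ is non-zero.

1. Among all non-empty intersections of one or more current support sets of $y^1,\dots,y^K$, choose an inclusion-minimal one, $Z$. Every support set then contains $Z$ or is disjoint from it.
2. Let $I$ be the set of indices $k$ for which some support set of $y^k$ contains $Z$. For $k\in I$, let $W_k$ be the smallest such set, which exists by laminarity. Then $Z=\bigcap_{k\in I}W_k$.
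3. Put $\theta=\min_{k\in I}y^k_{W_k}$. Subtract $\theta$ from $y^k_{W_k}$ for each $k\in I$, and add $\theta$ to $y_Z$.

Each iteration removes a set from some support, so the process terminates.

*Feasibility.* We show that $y(uv)+\max_ky^k(uv)$ never increases. This is clear in an iteration where $uv\notin\partial Z$. Suppose $uv\in\partial Z$. Since $u$ lies outside some $W_k$, at least one load $y^k(uv)$ is positive.

For any $k$ with positive load, there is a support set $W$ of $y^k$ that contains $v$ but not $u$. As $W$ meets $Z$, it contains $Z$. Thus $k\in I$ and $W_k\subseteq W$, so $uv\in\partial W_k$. Every positive load therefore falls by $\theta$, while $y(uv)$ rises by $\theta$. This proves the invariant, and at termination $y(uv)\le\pi_{uv}$.

*Value.* Non-negativity and intersecting submodularity give $s(Z)\le\sum_{k\in I}s(W_k)$. Also $b_k(Z)\le b_k(W_k)$. By (7), the total objective value removed in an iteration is

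$$\theta\sum_{k\in I}\big(h-s(W_k)-b_k(W_k)\big)\le\theta\Big(\sum_{k\in I}\big(h-b_k(Z)\big)-s(Z)\Big)\le\theta\,w(\partial Z).$$

Summing over all iterations yields

$$\sum_k\operatorname{cost}(h-s-b_k)\le\sum_Zy_Z\,w(\partial Z)=\sum_{uv\in A^+}w_{uv}\,y(uv)\le\pi^\top w.\qquad∎$$

### A.5. Proof of Proposition 3

For $l=0,\dots,K$, fix a purchase $z^l$ attaining $C_{t+lh}(x)$. The function

$$s(U)=x(U)+g(\partial U)+z^0(\partial U)-t$$

is non-negative and intersecting submodular. Let $z^*$ equal $d_{uv}\eta^*_{uv}$ on network arcs and zero on artificial arcs. Then $\pi^\top z^*\le1$.

*Step 1: Contributions to one node.* Fix $v\in N$. In the flow network of the optimal solution, give each fence its own arcs from $\rho_0$, and decompose a flow of value $\Lambda$ to $v$ into paths. Let $a_f^v\le a_f^*$ be the supply of fence $f$ that these paths use. The paths of one fence form a feasible flow from that fence alone, so $a_f^v(N)\le\Gamma$. For $S\subseteq F$, define

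$$\phi_v(S)=\min_{v\in U\subseteq N}\Big\{s(U)+z^*(\partial U)+\sum_{f\in S}a_f^v(U)\Big\}.$$

This function is non-negative and monotone, with increments at most $\Gamma$. It is also submodular: if $U,U'$ are minimizers for $S,S'$, use $U\cap U'$ for $S\cup S'$ and $U\cup U'$ for $S\cap S'$. The flow shows that $g(\partial U)+z^*(\partial U)+\sum_fa^v_f(U)\ge\Lambda$ whenever $v\in U$. Since $s(U)\ge g(\partial U)-t$, it follows that $\phi_v(F)\ge\Lambda-t$.

Put $\psi_f=\phi_v(\{1,\dots,f\})-\phi_v(\{1,\dots,f-1\})\in[0,\Gamma]$. Submodularity gives

$$\phi_v(S)\ge\phi_v(\emptyset)+\sum_{f\in S}\psi_f,\tag{9}$$

with equality for $S=F$.

*Step 2: Random groups.* Assign the fences independently and uniformly to groups $S_1,\dots,S_K$, and write $S_I=\bigcup_{k\in I}S_k$. For $|I|=l$ and $S=S_I$, the right side of (9) has mean at least $l(\Lambda-t)/K\ge l\Lambda/(8K)$. It is a sum of independent variables in $[0,\Gamma]$, once its constant term is split into pieces of size at most $\Gamma$. The Chernoff bound gives

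$$\Pr[\phi_v(S_I)<lh]\le\exp\Big(-\frac{\varepsilon^2l\Lambda}{16K\Gamma}\Big)\le\Big(\frac\gamma K\Big)^l,$$

where the last step uses $\Lambda\ge\Theta\Gamma$ and (4). Call $v$ *$l$-deficient* if $\phi_v(S_I)<lh$ for some $I$ of size $l$. There are at most $K^l$ such sets $I$, so this has probability at most $\gamma^l$.

*Step 3: Repair.* For $l\ge1$, let $\tilde z^l$ agree with $z^l$ on arcs whose heads are $l$-deficient, and vanish elsewhere. Put $w=z^*+\sum_{l=1}^K\tilde z^l$. The purchases $z^l$ do not depend on the groups. Taking expectations, we can therefore fix a partition for which

$$\pi^\top w\le1+\sum_{l=1}^K\gamma^lC_{t+lh}(x).\tag{10}$$

Let $b_k=\sum_{f\in S_k}a_f^*$. We verify (7) for given $Z$ and $I$, with $l=|I|$. If some $v\in Z$ is not $l$-deficient, then

$$s(Z)+z^*(\partial Z)+\sum_{k\in I}b_k(Z)\ge\phi_v(S_I)\ge lh.$$

Otherwise every node of $Z$ is $l$-deficient, and

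$$\tilde z^l(\partial Z)=z^l(\partial Z)\ge t+lh-x(Z)-g(\partial Z)\ge lh-s(Z).$$

In both cases (7) holds.

*Step 4: Conclusion.* Adding $z^0$ to a purchase that meets the requirement $h-s-b_k$ gives a feasible purchase for $C_{t+h}(x+b_k)$. Hence Proposition 2 yields

$$\sum_kC_{t+h}(x+b_k)\le KC_t(x)+\pi^\top w.$$

By Proposition 1,

$$\sum_f\big[C_{t+h}(x)-C_{t+h}(x+a_f^*)\big]\ge\sum_k\big[C_{t+h}(x)-C_{t+h}(x+b_k)\big].$$

Combining these two inequalities with (10) completes the proof. ∎

### A.6. Proof of Proposition 4

We have $p\ge\lambda^*/\Gamma\ge\Theta\ge K\ge1/\varepsilon$. Also, (4) gives

$$K2^{-K/2}\le2^{-K/4}\le e^{-\varepsilon^2K/2}\le\frac{\varepsilon^2}{2n}.\tag{11}$$

*Step 1: A recurrence for the costs.* For every integer $i$ and every $x\ge0$, we claim that

$$\sum_f\big[C_{t_i}(x+a_f^*)-C_{t_i}(x)\big]\le K\big[C_{t_{i-1}}(x)-C_{t_i}(x)\big]+1+\sum_{l\ge1}\gamma^lC_{t_{i+2l}}(x)+\frac{Kn}\varepsilon\mathbf 1_{\{i=J+1\}}.\tag{12}$$

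The left side is never positive. For $i\le0$ or $i\ge J+2$, the bracket on the right vanishes. For $i=J+1$, the claim follows from (6).

For $1\le i\le J$, apply Proposition 3 with $t=t_{i-1}$. This is allowed because $r^J\ge(1-1/K)^{3K/2}\ge1/8$, and it gives $t+h=t_i$. It remains to check that $t+lh\le t_{i+2l}$ for $1\le l\le K$. If $i+2l>J$, this holds because $t+Kh\le\Lambda$. Otherwise $\tau=l(1-r)\le3/4$, so $r^{2l}\le e^{-2\tau}\le1-\tau$, and

$$t+lh=\Lambda-\Lambda r^{i-1}(1-\tau)\le t_{i-1+2l}\le t_{i+2l}.$$

This proves (12).

*Step 2: Smoothing.* By definition, $C_{t_i}\le D_i$ and $D_{i+1}\le2D_i$. Hence

$$\sum_{l\ge1}\gamma^lD_{i+2l}\le D_i\sum_{l\ge1}(4\gamma)^l\le\frac\varepsilon2D_i.$$

Let $i\le K$, and sum (12) at the indices $i+m$ with weights $2^{-m-1}$. Index $J+1$ has weight at most $2^{-K/2}$, so by (11) the indicator term contributes at most $\varepsilon$. Write $\bar D_i=(1-K/p)D_i+(K/p)D_{i-1}$, and note that $\bar D_i\ge D_i/2$. We obtain

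$$\frac1p\sum_fD_i(x+a_f^*)\le\Big(1+\frac\varepsilon p\Big)\bar D_i(x)+\frac{1+\varepsilon}p.\tag{13}$$

*Step 3: One selection.* Take $i=T-B_{p'-j}$ in (13) and average. We have $\mathbb E[\bar D_{T-B_{p'-j}}]=\Psi_{j-1}$, because $\bar D$ accounts for one further binomial trial. A uniformly random index $f$ is at most $i$ with probability $i/p$, so

$$\frac1p\sum_f\Xi_j(\nu+\chi^f)=\Xi_{j-1}(\nu).$$

Every pair $(f,a_f^*)$ is available to the algorithm. Its successive potentials therefore satisfy

$$\Phi_j\le(1+\varepsilon/p)\Phi_{j-1}+(1+\varepsilon)/p.\tag{14}$$

*Step 4: The initial potential.* Let $Y$ be independent of $B_{p'}$, with $\Pr[Y=m]=2^{-m-1}$ for $m\ge0$. Then $\Psi_0(0)$ is the expectation of $C_{t_i}(0)$ at $i=T-B_{p'}+Y$. This index is positive only if $B_{p'}\le(1-3\varepsilon)K$ or $Y\ge\varepsilon K$.

Since $(1-2\varepsilon)K\le\mathbb EB_{p'}\le K$, the first event has probability at most $e^{-\varepsilon^2K/2}$ by the Chernoff bound. The second has probability $2^{-\varepsilon K}\le e^{-\varepsilon^2K/2}$. By (6) and (11), $\Psi_0(0)\le\varepsilon$. Moreover,

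$$\Xi_0(0)\le\sum_{i\ge1}e^{i(\varepsilon(1-\varepsilon)-\ln(1+\varepsilon))}\le\sum_{i\ge1}e^{-i\varepsilon^2/2}\le\frac2{\varepsilon^2}.$$

Thus $\Phi_0\le3\varepsilon$, and iterating (14) gives

$$\Phi_{p'}\le e^\varepsilon\big(3\varepsilon+(1+\varepsilon)(1-\varepsilon)\big)\le e^{4\varepsilon}.$$

At the end, $C_{t_T}(x)\le D_T(x)\le\Phi_{p'}\le e^{4\varepsilon}$. Also $(1+\varepsilon)^{\nu_i-i}\le\varepsilon^{-3}e^{4\varepsilon}\le\varepsilon^{-4}$, so $\nu_i-i\le8\varepsilon^{-1}\ln(1/\varepsilon)\le\omega$. ∎

### A.7. Proof of Theorem 2

Algorithm 1 tries at most $p$ estimates and makes at most $p$ selections for each. Each selection compares polynomially many candidates, solving $J+1$ linear programs per candidate. All coefficients are rational and have polynomial length. The running time is therefore polynomial.

If $\Gamma=0$ or $\lambda^*<\Theta\Gamma$, every feasible solution satisfies the guarantee. Otherwise the algorithm tries $\Lambda=\Gamma\lfloor\lambda^*/\Gamma\rfloor$, to which Proposition 4 applies.

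In step 2(b), we then have $1\le\sigma\le e^{4\varepsilon}$, and $\sum c_{uv}\eta_{uv}\le\pi^\top z/\sigma\le1$. The artificial arcs of $z$ have total capacity at most $\sigma\varepsilon\Lambda$. Removing them and dividing the rest of $z$ by $\sigma$ gives, for every $v$,

$$\lambda_v(x,\eta)\ge t_T/\sigma-\varepsilon\Lambda\ge t_T-5\varepsilon\Lambda.$$

Since $r^T\le e^{-(1-\varepsilon)(1-4\varepsilon)}\le e^{-1+5\varepsilon}\le1/e+5\varepsilon$, this is at least $(1-1/e-10\varepsilon)\Lambda$.

In step 2(c), let $f_1\le\dots\le f_{p'}$ be the sorted indices. Then $j\le\nu_{f_j}\le f_j+\omega$. For $j>\omega$, fence $j-\omega$ thus has radius at least $q_{f_j}$, and covers every node covered by the $j$th selection. Only the first $\omega$ selections are lost. By (3) and $\Lambda\ge\lambda^*-\Gamma$,

$$\lambda(\alpha,\eta)\ge(1-1/e-10\varepsilon)\Lambda-\omega\Gamma\ge(1-1/e-10\varepsilon)\lambda^*-(\omega+1)\Gamma.$$

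Finally, $\omega+1\le\Theta$. ∎

## References

Akhgar, M. and Borrero, J.S. (2024) The influence coverage optimization problem. *IISE Transactions*, **56**(11), 1162–1175.

Basu, S., Pollack, R. and Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, second edition. Springer.

Borrero, J.S., Akhgar, M. and Krokhmal, P.A. (2021) A scalable Markov chain framework for influence maximization in arbitrary networks. *IEEE Transactions on Network Science and Engineering*, **8**(3), 2372–2387.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2010) Dependent randomized rounding via exchange properties of combinatorial structures, in *Proceedings of FOCS*, pp. 575–584.

Church, R.L. (1984) The planar maximal covering location problem. *Journal of Regional Science*, **24**(2), 185–201.

Dinur, I. and Steurer, D. (2014) Analytical approach to parallel repetition, in *Proceedings of STOC*. Full version: arXiv:1305.1979.

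Edmonds, J. (1973) Edge-disjoint branchings, in *Combinatorial Algorithms*, Algorithmics Press, pp. 91–96.

Feige, U. (1998) A threshold of ln *n* for approximating set cover. *Journal of the ACM*, **45**(4), 634–652.

Fowler, R.J., Paterson, M.S. and Tanimoto, S.L. (1981) Optimal packing and covering in the plane are NP-complete. *Information Processing Letters*, **12**(3), 133–137.

Frank, A. (1979) Kernel systems of directed graphs. *Acta Scientiarum Mathematicarum (Szeged)*, **41**, 63–76.

Guha, S. and Khuller, S. (1999) Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, **31**(1), 228–248.

Jin, K., Li, J., Wang, H., Zhang, B. and Zhang, N. (2018) Near-linear time approximation schemes for geometric maximum coverage. *Theoretical Computer Science*, **725**, 64–78.

Kempe, D., Kleinberg, J. and Tardos, É. (2003) Maximizing the spread of influence through a social network, in *Proceedings of KDD*, pp. 137–146.

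Krause, A., McMahan, H.B., Guestrin, C. and Gupta, A. (2008) Robust submodular observation selection. *Journal of Machine Learning Research*, **9**, 2761–2801.

Raghavan, P. (1988) Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, **37**(2), 130–143.

Sakashita, M., Makino, K. and Fujishige, S. (2008) Minimum cost source location problems with flow requirements. *Algorithmica*, **50**, 555–583.

Spaeh, F. and Miyauchi, A. (2025) An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525.

Szegő, L. (2001) Note on covering intersecting set-systems by digraphs. *Discrete Mathematics*, **234**, 187–189.

Takazawa, K. (2018) M-convexity of the minimum-cost packings of arborescences. arXiv:1805.08381.

Udwani, R. (2018) Multi-objective maximization of monotone submodular functions with cardinality constraint, in *Advances in Neural Information Processing Systems*. arXiv:1711.06428.
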